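# On the Guaranteed Acceleration of GMRES by Invariant-Subspace Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflation is used to remove the eigenvalues that slow down GMRES. Yeung, Tang and Vuik proved that deflating an exactly invariant subspace never increases the residual norm of unrestarted GMRES. Their theorem does not say how much is gained.

In the same setting, we bound the deflated residual at step $m$ by a multiple of the undeflated residual at step $m+d$. Here $d$ counts the deflated eigenvalues $\lambda_j$ that are excited by the initial residual, and these must differ from the remaining eigenvalues. Suppose that the block carrying the $\lambda_j$ has norm at most $\eta\tau$, where $\eta<1$ and $\tau$ is the smallest singular value of the reduced matrix. Then the multiple is at most $\prod_j|\lambda_j|/(\tau-|\lambda_j|)$ plus an explicit remainder, which decays like the relative deflated residual to the power $(1-\eta)/(1+\eta)$. The shift $d$, the product and the exponent are all optimal. Neither diagonalizability nor any condition on Ritz values is needed. We also determine exactly which families of convergence curves can be produced by a complete chain of invariant deflation subspaces.

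## 1 Introduction

We are concerned with the linear system

$$Ax=b, \tag{1}$$

in which $A\in\mathbb C^{N\times N}$ is nonsingular. When (1) is solved by GMRES [16], a few eigenvalues close to the origin can cause a long delay. Deflated GMRES (D-GMRES) projects the associated invariant subspace out of the problem. Early analyses of this idea and of the related augmentation technique can be found in [6, 12, 15].

Let $r_m$ and $r_m^D$ be the residuals of GMRES and D-GMRES for a common initial guess. For an invariant deflation subspace, Yeung, Tang and Vuik [22, Thm. 5.1] showed that

$$\|r_m^D\|\le\|r_m\|\quad\text{for all } m. \tag{2}$$

They also showed that enlarging the invariant subspace cannot increase $\|r_m^D\|$ [22, Thm. 5.4]. These results compare two actual runs, for any matrix and any right-hand side. However, they do not guarantee that a single iteration is saved.

Later work characterizes breakdowns for general deflation subspaces [8] and bounds the deflated residuals through fields of values [7, 19, 20]. A smaller upper bound for D-GMRES does not prove an acceleration, since the upper bound for GMRES may be pessimistic. The closest results to ours come from the theory of outliers and superlinear convergence [2, 3, 5, 18, 21]. There, the undeflated residual is bounded *from above* in terms of a process from which some eigenvalues have been removed, often with a factor that depends on Ritz values, harmonic Ritz values or subspace angles. The recent comparison of spectrally preconditioned and deflated CG in [4] has the same direction. A guaranteed acceleration needs the opposite estimate, namely a *lower* bound for the GMRES residual in terms of the D-GMRES residual.

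The purpose of this paper is to prove such an estimate. Under a gap condition with ratio $\eta<1$, our main result (Theorem 5.1) reads

$$\|r_m^D\|\le\left(\prod_{j=1}^d\frac{|\lambda_j|}{\tau-|\lambda_j|}+\frac{\|r_m^D\|^{\beta}\,\|r_0^D\|^{1-\beta}}{(1-\eta)^2\,\omega}\right)\|r_{m+d}\|,\qquad \beta=\frac{1-\eta}{1+\eta}.$$

The $\lambda_j$ are the deflated eigenvalues excited by $r_0$, the number $\omega>0$ measures this excitation, and $\tau$ is the smallest singular value of the reduced matrix. The case $d=0$ is (2). If all $|\lambda_j|<\tau/2$, the product is less than one. Then, once the residual is below an explicit level, deflation saves $d$ iterations and in addition reduces the residual by nearly this product. We are not aware of an earlier bound of this kind. All results concern exact arithmetic, exactly invariant subspaces and unrestarted D-GMRES.

Section 2 fixes the notation. In Section 3, the comparison is reduced to the estimation of one rational function. This function is estimated in Section 4 through a Hardy-space inequality for GMRES polynomials. Section 5 contains the main theorem, a version without the gap condition, and the proofs of optimality. Section 6 describes all attainable convergence curves, and conclusions are drawn in Section 7.

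## 2 Problem Definition

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma(\cdot)$ is the spectrum, and $\mathcal P_m$ is the space of polynomials of degree at most $m$. With $r_0=b-Ax_0$, the GMRES residuals satisfy

$$\|r_m\|=\min_{p\in\mathcal P_m,\ p(0)=1}\|p(A)r_0\|.$$

Let the columns of $Z\in\mathbb C^{N\times k}$, $0<k<N$, be a basis of an $A$-invariant subspace $\mathcal Z$. D-GMRES is GMRES applied, with initial guess $x_0$, to

$$PAx=Pb,\qquad P\equiv I-AZ(Z^HAZ)^{-1}Z^H.$$

Take a unitary matrix $[Q_1,Q_2]$ such that the columns of $Q_1$ span $\mathcal Z$. The *reduced matrix* and the reduced initial residual are

$$B\equiv Q_2^HAQ_2,\qquad s\equiv Q_2^Hr_0.$$

By invariance, $Q_2^HA=BQ_2^H$ and $B$ is nonsingular. We set $\tau\equiv1/\|B^{-1}\|$.

**Proposition 2.1** (see [22, Lemmas 4.1 and 4.3]) *We have $P=Q_2Q_2^H$ and $PA=Q_2BQ_2^H$. Moreover, $\|r_m^D\|=\|s_m\|$, where $s_m$ is the $m$-th GMRES residual for the matrix $B$ and the initial residual $s$.*

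Write $s_m=\psi(B)s$ with $\psi\in\mathcal P_m$ and $\psi(0)=1$. Since $s_m$ is orthogonal to $Bs,\dots,B^ms$, we have

$$s_m^H\,u(B)s=u(0)\,\|s_m\|^2\qquad\text{for all }u\in\mathcal P_m. \tag{3}$$

The benefit of deflating an eigenvalue depends on how strongly it is present in $r_0$. This is measured with a left invariant subspace. The following assumption is in force in Sections 3 and 5.

**Assumption 2.2** *The matrix $Y\in\mathbb C^{N\times\ell}$ has orthonormal columns and satisfies $Y^HA=LY^H$, where $\sigma(L)\cap\sigma(B)=\emptyset$.*

The eigenvalues of $L$ are then among the deflated ones. If no deflated eigenvalue lies in $\sigma(B)$, one can take $\ell=k$. Smaller values, including $\ell=0$, are allowed.

Set $y\equiv Y^Hr_0$, and let

$$q(z)=\prod_{j=1}^d\Big(1-\frac z{\lambda_j}\Big)$$

be the polynomial of least degree with $q(L)y=0$ and $q(0)=1$. Define

$$\omega\equiv\min_{h\in\mathcal P_{d-1},\ h(0)=1}\|h(L)y\|. \tag{4}$$

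Thus, $\omega$ is the last nonzero GMRES residual norm of the small problem $(L,y)$. It is positive by the minimality of $d$. If $d=0$, we put $q=1$ and $\omega=\infty$. Finally, $\Theta$ denotes any number with

$$\Theta\ge\|q(B)^{-1}\|. \tag{5}$$

None of these quantities depends on the iteration number.

**Remark 2.3** *For $\ell=1$ and $y\neq0$, the matrix $Y$ is a unit left eigenvector and $\omega=|Y^Hr_0|$. If $L=\mathrm{diag}\{\lambda_1,\dots,\lambda_k\}$ has distinct entries and all $y_j\ne0$, then $d=k$. Lagrange interpolation and the Cauchy–Schwarz inequality give (cf. [10])*

$$\omega^{-2}=\sum_{j=1}^k|y_j|^{-2}\prod_{i\ne j}\Big|\frac{\lambda_i}{\lambda_i-\lambda_j}\Big|^2 .$$

## 3 A Relation between the Two Residuals

In this section, we use $s_m$ as a test vector to bound $\|r_{m+d}\|$ from below. Fix $m$ with $s_m\ne0$, and define

$$F(z)\equiv\frac{s_m^H(I-zB^{-1})^{-1}s}{\|s_m\|^2}. \tag{6}$$

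This is a rational function whose poles lie in $\sigma(B)$, so $F(L)$ is well defined.

**Lemma 3.1** *If $s_m\neq0$, then*

$$\|r_m^D\|\le\Big(\Theta+\frac{\|r_m^D\|\,\|F(L)\|}{\omega}\Big)\|r_{m+d}\|. \tag{7}$$

*Proof.* Let $r_{m+d}=p(A)r_0$ with $p\in\mathcal P_{m+d}$ and $p(0)=1$. Then

$$p(B)s=Q_2^Hr_{m+d},\qquad p(L)y=Y^Hr_{m+d}. \tag{8}$$

If $d=0$, the claim follows from (3) with $u=p$. Let $d\ge1$.

Divide $p$ by $q$ to get $p/q=u+v$, where $u\in\mathcal P_m$ and the rational function $v$ vanishes at infinity. Since $u(0)+v(0)=1$, Eq. (3) gives

$$1-\frac{s_m^Hq(B)^{-1}p(B)s}{\|s_m\|^2}=\frac{s_m^H\,[v(0)I-v(B)]\,s}{\|s_m\|^2}. \tag{9}$$

Let $\mathcal C$ consist of small, disjoint, positively oriented circles around the distinct zeros of $q$, with $0$ and $\sigma(B)$ outside. The function $v$ is the sum of the principal parts of $p/q$. Hence, for $x$ outside the circles,

$$v(x)=\frac1{2\pi i}\oint_{\mathcal C}\frac{p(z)}{q(z)}\,\frac{dz}{x-z}.$$

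We apply this at $x=0$ and at the matrix $B$. Because $z^{-1}I+(B-zI)^{-1}=z^{-1}(I-zB^{-1})^{-1}$, the right-hand side of (9) equals

$$-\frac1{2\pi i}\oint_{\mathcal C}\frac{F(z)p(z)}{z\,q(z)}\,dz. \tag{10}$$

Let $h\in\mathcal P_{d-1}$ be the Hermite interpolant of $Fp$ at the zeros of $q$, counted with multiplicity. Then $(Fp-h)/q$ has poles only in $\sigma(B)$, so $Fp$ may be replaced by $h$ in (10). The function $h(z)/(zq(z))$ is $O(z^{-2})$ at infinity, so its residues sum to zero. Its residue at the origin is $h(0)$. Therefore, (10) equals $h(0)$, and

$$1=\frac{s_m^Hq(B)^{-1}p(B)s}{\|s_m\|^2}+h(0). \tag{11}$$

By (5) and (8), the first term has modulus at most $\Theta\|r_{m+d}\|/\|s_m\|$. For the second term, note that $q(L)y=0$ and that $(Fp-h)/q$ is analytic near $\sigma(L)$. Hence $h(L)y=F(L)p(L)y$. By (4) and (8),

$$\omega\,|h(0)|\le\|h(L)y\|\le\|F(L)\|\,\|r_{m+d}\|.$$

Inserting both estimates in (11) and multiplying by $\|s_m\|=\|r_m^D\|$ proves (7). ∎

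## 4 The Residual Polynomial near the Origin

It remains to estimate $F$. We keep $s_m\neq0$ and denote the reduction achieved by D-GMRES by

$$M\equiv\|s\|/\|s_m\|=\|r_0^D\|/\|r_m^D\|\ge1.$$

The Cauchy–Schwarz inequality gives

$$|F(z)|\le\|(I-zB^{-1})^{-1}\|\,M. \tag{12}$$

With this bound, the second term in (7) would not decay. We show that, near the origin, $F$ grows only like a fractional power of $M$.

It is known that $\psi$ has no zeros in $|z|<\tau$, see [3] and [5, Prop. 2.2]. The next lemma quantifies this fact. For unitary $B$, GMRES polynomials are tied to orthogonal polynomials on the unit circle [1], and (13) holds with equality by the Bernstein–Szegő formula [17]. The lemma shows that an inequality persists for every nonsingular matrix.

**Lemma 4.1** *The polynomial $\psi$ has no zeros in $|z|\le\tau$, and*

$$\frac1{2\pi}\int_0^{2\pi}\frac{dt}{|\psi(\tau e^{it})|^2}\le M^2. \tag{13}$$

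*Moreover, with $\hat s\equiv s_m/\|s_m\|$,*

$$\psi(z)F(z)=\hat s^H(I-zB^{-1})^{-1}\hat s\qquad\text{for }|z|<\tau. \tag{14}$$

*Proof.* After scaling $B$, we may assume that $\tau=1$. For $|z|<1$, put

$$X=B^{-1},\qquad R(z)=(I-zX)^{-1},\qquad G(z)=\hat s^HR(z)\hat s.$$

The polynomial $u(x)=x(\psi(x)-\psi(z))/(x-z)$ belongs to $\mathcal P_m$ and vanishes at $0$. It satisfies $u(B)s=R(z)(s_m-\psi(z)s)$, so (3) yields (14).

Next, with $c=R(z)\hat s$, we have

$$\operatorname{Re}G(z)=\operatorname{Re}\,c^H(I-zX)c\ge(1-|z|)\|c\|^2>0.$$

Thus, $\psi(z)\ne0$ and $1/\psi=F/G$ in the open unit disk.

By (3), $s/\|s_m\|=\hat s+w_0$ with $w_0\perp\hat s$ and $\|w_0\|^2=M^2-1$. Define

$$w_{j+1}=(I-\hat s\hat s^H)Xw_j,\qquad w(z)=\sum_{j\ge0}z^jw_j.$$

The series converges for $|z|<1$ because $\|X\|=1$. Its sum is orthogonal to $\hat s$ and satisfies

$$(I-zX)w(z)=w_0-z\,\hat s\,\hat s^HXw(z).$$

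Multiplying by $\hat s^HR(z)$ gives $\hat s^HR(z)w_0=zG(z)\,\hat s^HXw(z)$. Since $F(z)=G(z)+\hat s^HR(z)w_0$, we obtain

$$\frac1{\psi(z)}=1+\sum_{j\ge0}(\hat s^HXw_j)\,z^{j+1}.$$

The coefficients obey

$$|\hat s^HXw_j|^2=\|Xw_j\|^2-\|w_{j+1}\|^2\le\|w_j\|^2-\|w_{j+1}\|^2.$$

Hence, the squared moduli of the Taylor coefficients of $1/\psi$ sum to at most $1+\|w_0\|^2=M^2$. Parseval's identity on circles of radius less than one and Fatou's lemma give (13). A zero of $\psi$ on the unit circle would make the integral infinite, so there is none. ∎

The passage from (13) to a pointwise bound adapts the usual proof of Harnack's inequality (see, e.g., [14]).

**Lemma 4.2** *Let $0<\eta<1$ and $\beta=(1-\eta)/(1+\eta)$. Then, for $|z|\le\eta\tau$,*

$$\frac1{|\psi(z)|}\le\frac{M^{1-\beta}}{1-\eta}\qquad\text{and}\qquad|F(z)|\le\frac{M^{1-\beta}}{(1-\eta)^2}. \tag{15}$$

*Proof.* Again let $\tau=1$. By the maximum principle, it suffices to consider $|z|=\eta$. The function $U=-\log|\psi|^2$ is harmonic near the closed unit disk, and $U(0)=0$.

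The Poisson kernel $K(t)=(1-\eta^2)/|e^{it}-z|^2$ has mean one and takes values in $[\beta,1/\beta]$. Therefore, $W=(K-\beta)/(1-\beta)$ has mean one, and

$$0\le W\le\frac{1+\beta}{\beta}=\frac2{1-\eta}.$$

Poisson's formula, Jensen's inequality and (13) give

$$\begin{aligned}U(z)=U(z)-\beta U(0)&=(1-\beta)\int_0^{2\pi}U(e^{it})\,W(t)\,\frac{dt}{2\pi}\\&\le(1-\beta)\log\int_0^{2\pi}\frac{W(t)}{|\psi(e^{it})|^{2}}\,\frac{dt}{2\pi}\le(1-\beta)\log\frac{2M^2}{1-\eta}.\end{aligned}$$

Since $(1-\beta)/2=\eta/(1+\eta)$ and $2^\eta\le e^{\eta}\le1/(1-\eta)$, it follows that

$$\frac1{|\psi(z)|}\le\Big(\frac2{1-\eta}\Big)^{\eta/(1+\eta)}M^{1-\beta}\le\frac{M^{1-\beta}}{1-\eta}.$$

The bound for $F$ follows from (14), whose right-hand side has modulus at most $1/(1-\eta)$. ∎

The location of the zeros alone would give only $1/|\psi(z)|\le(1-\eta)^{-m}$. In contrast, (15) involves neither the degree $m$, nor the dimension, nor $\|B\|$.

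## 5 Bounds on the Gain of Deflated GMRES

We now combine the preceding lemmas. Section 5.1 treats eigenvalues close to the origin, and Section 5.2 treats arbitrary separated eigenvalues. Optimality is discussed in Section 5.3.

### 5.1 Deflation of Small Eigenvalues

Suppose that $\|L\|\le\eta\tau$ with $0<\eta<1$. Von Neumann's inequality [13] states that $\|\varphi(L)\|\le\max_{|z|\le\eta\tau}|\varphi(z)|$ for every function $\varphi$ that is analytic near this disk. If $s_m\ne0$, Lemma 4.2 therefore gives

$$\|r_m^D\|\,\|F(L)\|\le\frac{\|r_m^D\|\,M^{1-\beta}}{(1-\eta)^2}=\frac{\|r_m^D\|^\beta\,\|r_0^D\|^{1-\beta}}{(1-\eta)^2}.$$

Furthermore, $q(B)^{-1}=\prod_j\lambda_j(\lambda_jI-B)^{-1}$ and $\|(\lambda_jI-B)^{-1}\|\le1/(\tau-|\lambda_j|)$. Together with Lemma 3.1, this establishes our main result, which is trivial if $s_m=0$.

**Theorem 5.1** *Let $A$ be nonsingular, let $\mathcal Z$ be $A$-invariant, and let Assumption 2.2 hold with $\|L\|\,\|B^{-1}\|\le\eta$, where $0<\eta<1$. Put $\beta=(1-\eta)/(1+\eta)$. Then, for every common initial guess and every $m\ge0$,*

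$$\|r_m^D\|\le\left(\Theta+\frac{\|r_m^D\|^\beta\,\|r_0^D\|^{1-\beta}}{(1-\eta)^2\,\omega}\right)\|r_{m+d}\|. \tag{16}$$

*One may take $\Theta=\|q(B)^{-1}\|$ or $\Theta=\prod_{j=1}^d|\lambda_j|/(\tau-|\lambda_j|)$.*

The choice $\ell=0$ is always admissible and returns (2). If $\ell=1$ or $A$ is normal, $\|L\|$ is the largest modulus of an eigenvalue of $L$. For normal $A$, the gap condition thus says only that the eigenvalues of $L$ are smaller in modulus than all undeflated ones.

The remainder in (16) can be removed by a condition on the progress of the undeflated run.

**Corollary 5.2** *Under the assumptions of Theorem 5.1, let $n\ge d\ge1$ and $\varepsilon>0$. If*

$$\|r_n\|^\beta\,\|r_0^D\|^{1-\beta}\le\frac{\varepsilon}{1+\varepsilon}\,(1-\eta)^2\,\Theta^{1-\beta}\,\omega, \tag{17}$$

*then $\|r_{n-d}^D\|\le(1+\varepsilon)\,\Theta\,\|r_n\|$.*

*Proof.* Put $f=\|r_n\|$ and $g=\|r_{n-d}^D\|$, and suppose that $g>(1+\varepsilon)\Theta f$. Then $g>0$, and $f>0$ by (16). Dividing (16) by $g$ and using (17), we get

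$$1\le\frac{\Theta f}g+\frac{f\,(\|r_0^D\|/g)^{1-\beta}}{(1-\eta)^2\omega}<\frac1{1+\varepsilon}+\frac{f^\beta\,\|r_0^D\|^{1-\beta}}{(1-\eta)^2\,\Theta^{1-\beta}\omega}\le1,$$

which is a contradiction. ∎

As an example, let $A$ be normal with the simple eigenvalues $10^{-4}$, $10^{-3}$ and $10^{-2}$, which are deflated. The other eigenvalues may lie anywhere in $|z|\ge1$. Let $\|r_0\|=1$, with components of modulus at least $10^{-3}$ along the three unit eigenvectors. We can take $\eta=10^{-2}$ and $\Theta=1.02\cdot10^{-9}$, and Remark 2.3 gives $\omega\ge8.8\cdot10^{-4}$. For $n\ge3$, Corollary 5.2 with $\varepsilon=1$ shows that

$$\|r_n\|\le2\cdot10^{-4}\quad\Longrightarrow\quad\|r_{n-3}^D\|\le2.04\cdot10^{-9}\,\|r_n\|.$$

In the same situation, (2) gives $\|r_n^D\|\le\|r_n\|$.

**Remark 5.3** *The bounds also compare two invariant deflation subspaces $\mathcal Z\subset\mathcal Z'$. Indeed, $Q_2^H\mathcal Z'$ is $B$-invariant, and the distance from $p(B)s$ to it equals the distance from $p(A)r_0$ to $\mathcal Z'$. Applying Theorem 5.1 to $(B,s)$ in place of $(A,r_0)$ therefore quantifies [22, Thm. 5.4]. Moreover, by the optimality of GMRES, $r_{m+d}$ in (16) may be replaced by the residual of any polynomial method for (1) of degree at most $m+d$, such as restarted GMRES.*

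### 5.2 Deflation of Arbitrary Separated Eigenvalues

The gap condition can fail, for example when $L$ or $B$ is far from normal or when the leftmost eigenvalues of an indefinite matrix are deflated. In that case, we carry the estimate (15) from the origin to $\sigma(L)$ by the classical two-constants argument [14]. Choose:

- a closed disk $D$ centered at $0$, of positive radius at most $\tau/3$;
- a compact set $E\supseteq\sigma(L)$ and a constant $C_E$ such that $\|\varphi(L)\|\le C_E\max_E|\varphi|$ for all rational $\varphi$ without poles in $E$;
- a bounded connected open set $\Omega\supset D\cup E$, bounded by finitely many disjoint smooth Jordan curves, whose closure does not meet $\sigma(B)$.

Such a choice always exists under Assumption 2.2. By Cauchy's formula, $E$ can be a union of small disks around the eigenvalues of $L$. For $\Omega$, take a large disk with small disks around the eigenvalues of $B$ removed. If $L$ is diagonalizable, one may instead take $E=\sigma(L)$, with $C_E$ the condition number of an eigenvector matrix of $L$.

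Let $H$ be the continuous function on $\overline\Omega$ that equals $1$ on $D$, equals $0$ on $\partial\Omega$, and is harmonic in $\Omega\setminus D$. It is positive in $\Omega$. Set

$$\delta\equiv\tfrac12\min_EH>0,\qquad\Gamma\equiv\max\Big\{\tfrac94,\ \max_{z\in\partial\Omega}\|(I-zB^{-1})^{-1}\|\Big\}.$$

Let $s_m\ne0$. Lemma 4.2 with $\eta=1/3$ gives $|F|\le\Gamma M^{1/2}$ on $D$, and (12) gives $|F|\le\Gamma M$ on $\partial\Omega$. The function

$$\log|F|-\log\Gamma-(1-H/2)\log M$$

is thus nonpositive on $D\cup\partial\Omega$. It is subharmonic in $\Omega\setminus D$, so it is nonpositive throughout $\Omega$. Consequently, $\|F(L)\|\le C_E\Gamma M^{1-\delta}$, and Lemma 3.1 yields the following theorem.

**Theorem 5.4** *Let $A$ be nonsingular, let $\mathcal Z$ be $A$-invariant, and let Assumption 2.2 hold. With $C_E$, $\Gamma$ and $\delta$ as above, for every common initial guess and every $m\ge0$,*

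$$\|r_m^D\|\le\left(\Theta+\frac{C_E\,\Gamma}{\omega}\,\|r_m^D\|^\delta\,\|r_0^D\|^{1-\delta}\right)\|r_{m+d}\|.$$

*The exponent $\delta>0$ depends only on the sets $D$, $E$ and $\Omega$.*

Hence, the shift $d$ and the leading constant $\|q(B)^{-1}\|$ require no gap condition. In this generality, the constant need not be smaller than one.

### 5.3 Optimality of the Bound

We first consider the leading constant and the shift in Theorem 5.1. The proof uses the familiar device of annihilating the outliers with a polynomial factor [2].

**Proposition 5.5** *Let $0<\lambda_1<\dots<\lambda_k<1$ and $m\ge1$. There is a family of symmetric positive-definite systems with these deflated eigenvalues, with $\tau=1$ and $d=k$, along which*

$$\frac{\|r_m^D\|}{\|r_{m+k}\|}\to\Theta=\prod_{j=1}^k\frac{\lambda_j}{1-\lambda_j}$$

*while the remainder in (16) tends to zero. Each of these systems has $r_m^D\ne0$ and $r_{m+k+1}=0$.*

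*Proof.* Let $B$ be diagonal of order $m+1$, with distinct entries in $[1,1+\varepsilon]$, the smallest being $1$. Take $L=\mathrm{diag}\{\lambda_1,\dots,\lambda_k\}$, $A=\mathrm{diag}\{L,B\}$ and $r_0=[1,\dots,1]^T$. Let $Z=Y$ consist of the first $k$ unit vectors. Counting distinct eigenvalues shows that $r_m^D\ne0$, $r_{m+k}\neq0$ and $r_{m+k+1}=0$.

The polynomial $(1-z)^m$ gives $\|r_m^D\|\le\varepsilon^m\|r_0^D\|$. Since $\omega$, $\|r_0^D\|$ and $\eta=\lambda_k$ do not depend on $\varepsilon$, the remainder vanishes as $\varepsilon\to0$. The polynomial $q\psi$ gives $\|r_{m+k}\|\le\|q(B)\|\,\|r_m^D\|$, and $\|q(B)\|\to1/\Theta$. Combined with (16), this proves the limit. ∎

Thus, the product cannot be lowered, and no bound of the form (16) holds with $d+1$ in place of $d$. The exponent is also optimal, for every value of $\eta$. The examples are built from Bernstein–Szegő weights [17].

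**Proposition 5.6** *Let $0<\eta<1$ and $(1-\eta)/(1+\eta)=\beta<\beta'\le1$. There is no constant $C$ such that*

$$\|r_m^D\|\le C\left(1+\frac{\|r_m^D\|^{\beta'}\|r_0^D\|^{1-\beta'}}{\omega}\right)\|r_{m+1}\| \tag{18}$$

*holds for all $m$ and all normal systems with $k=d=1$ and $\|L\|\,\|B^{-1}\|=\eta$.*

*Proof.* Fix $T>1$. For $0<c<1$, the function $T^{-2cz/(1+cz)}$ is analytic near the closed unit disk and equals $1$ at the origin. Its modulus is at least $1/T$ on that disk, because $\operatorname{Re}\,(2\zeta/(1+\zeta))\le1$ for $|\zeta|<1$. As $c\to1$, its value at $\eta$ tends to $T^{\beta-1}$. Taking $c$ close to $1$ and truncating the Taylor series, we find $m\ge1$ and $\psi\in\mathcal P_m$ with

$$\psi(0)=1,\qquad|\psi(z)|\ge\frac1{2T}\ \text{ for }|z|\le1,\qquad|\psi(\eta)|\le2T^{\beta-1}.$$

Equip $\mathcal P_m$ with the inner product of the weight $|\psi(e^{it})|^{-2}\,dt/2\pi$ on the unit circle. Let $\psi^*(z)=z^m\overline{\psi(1/\bar z)}$. Both $\psi$ and $\psi^*$ have norm one. Since $z^j/\psi$ has mean zero on the circle for $j\ge1$, we have $\psi\perp z\mathcal P_{m-1}$ and $\psi^*\perp\mathcal P_{m-1}$. Hence, the rules

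$$Bu=zu\quad(u\in\mathcal P_{m-1}),\qquad B\psi^*=-\psi$$

define a unitary operator on $\mathcal P_m$. We identify it with its matrix in an orthonormal basis.

Let $s$ be the constant polynomial $1$. Then $p(B)s=p$ for all $p\in\mathcal P_m$. It follows that $s_m=\psi$, $\|s_m\|=1$ and $\|s\|\le2T$. Moreover, $\chi=\psi+z\psi^*\in\mathcal P_{m+1}$ satisfies $\chi(0)=1$ and $\chi(B)s=0$. The maximum principle for $\psi^*/\psi$ gives $|\chi(\eta)|\le2|\psi(\eta)|$.

Now take $A=\mathrm{diag}\{\eta,B\}$, $r_0=[1,s^T]^T$ and $Z=Y=e_1$. Then $A$ is normal, $\omega=1$, and

$$\|r_{m+1}\|\le\|\chi(A)r_0\|=|\chi(\eta)|\le4T^{\beta-1}.$$

Inequality (18) would imply $1\le4C\,(1+(2T)^{1-\beta'})\,T^{\beta-1}$. The right-hand side tends to zero as $T\to\infty$, which is a contradiction. ∎

## 6 Attainable Convergence Curves

The bounds in Section 5 involve more than eigenvalues. We now determine everything that can be said about the residual norms if only the eigenvalues are known. For a single GMRES curve, this was done by Greenbaum, Pták and Strakoš [9]. Pairs of curves for weighted and preconditioned GMRES are treated in [11].

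Let $\{0\}=\mathcal Z_0\subset\mathcal Z_1\subset\dots\subset\mathcal Z_N=\mathbb C^N$ be $A$-invariant subspaces with $\dim\mathcal Z_k=k$. Define the *deflation table*

$$\rho_{k,m}\equiv\min_{p\in\mathcal P_m,\ p(0)=1}\operatorname{dist}(p(A)r_0,\mathcal Z_k),\qquad0\le k\le N,\quad m\ge0.$$

Row $0$ is the GMRES curve. By Proposition 2.1, row $k$ is the D-GMRES curve for $\mathcal Z_k$.

**Theorem 6.1** *A nonnegative array $(\rho_{k,m})$ is the deflation table of some nonsingular system of order $N$ if and only if the following hold for all $0\le k<N$ and $m\ge0$:*

*(a) the array is nonincreasing in both indices, and $\rho_{N,m}=0$;*

*(b) $\rho_{k+1,m}=0$ implies $\rho_{k,m+1}=0$;*

*(c) no positive number occurs exactly three times among $\rho_{k,m}$, $\rho_{k,m+1}$, $\rho_{k+1,m}$, $\rho_{k+1,m+1}$.*

*Every such array is attained with any prescribed nonzero eigenvalues, deflated in any prescribed order.*

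*Proof.* After a unitary change of basis, $A$ is upper triangular and $\mathcal Z_k=\operatorname{span}\{e_1,\dots,e_k\}$. Row $k$ is then the GMRES curve of the trailing subsystem of order $N-k$. We can therefore build the table upward from the zero row $N$, bordering the system once for each row.

Fix a nonsingular $B$, possibly empty, and a vector $s$, with GMRES curve $(g_m)$. Fix also $\lambda\neq0$, and let $(f_m)$ be the GMRES curve of

$$\tilde A=\begin{bmatrix}\lambda&v^T\\0&B\end{bmatrix},\qquad\tilde r=\begin{bmatrix}a_0\\s\end{bmatrix}.$$

It suffices to show that, as $v$ and $a_0$ vary, $(f_m)$ runs through exactly the rows that (a)–(c) allow above $(g_m)$.

Let $n$ be the first index with $g_n=0$. We have $p(\tilde A)\tilde r=[\Lambda(p),(p(B)s)^T]^T$, where the linear functional $\Lambda$ is given by

$$\Lambda(1)=a_0,\qquad\Lambda(z^{j+1})=\lambda\Lambda(z^j)+v^TB^js.$$

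The vectors $s,Bs,\dots,B^{n-1}s$ are linearly independent, so the restriction of $\Lambda$ to $\mathcal P_n$ can be prescribed arbitrarily. If $p(B)s=0$, then $(1-z/\lambda)p$ annihilates $\tilde r$. Thus, $f_m=0$ for $m>n$, which is (b). Condition (c) is void for the columns $m-1,m$ when $m>n$. It remains to find the possible values of $f_0,\dots,f_n$.

Choose $\phi_j\in\mathcal P_j$, $1\le j\le n$, with $\phi_j(0)=0$, such that the vectors $\phi_j(B)s$ are orthonormal and $s=\sum_jc_j\phi_j(B)s$ with $c_j\ge0$. Then $c_j^2=g_{j-1}^2-g_j^2$, and the GMRES polynomials of $(B,s)$ are $\psi_m=1-\sum_{j\le m}c_j\phi_j$. Put

$$\xi_j=\Lambda(\phi_j),\qquad a_m=\Lambda(\psi_m)=a_{m-1}-c_m\xi_m,\qquad S_m=1+\sum_{j\le m}|\xi_j|^2.$$

The parameters $a_0,\xi_1,\dots,\xi_n$ are free. Minimizing over $p=\psi_m+\sum_{j\le m}t_j\phi_j$ gives, for $m\le n$,

$$\gamma_m\equiv f_m^2-g_m^2=\min_{t_1,\dots,t_m}\Big(\sum_{j\le m}|t_j|^2+\Big|a_m+\sum_{j\le m}t_j\xi_j\Big|^2\Big)=\frac{|a_m|^2}{S_m}.$$

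In particular, $f_0$ can be any number with $f_0\ge g_0$.

Let $1\le m\le n$, and let $a_0,\xi_1,\dots,\xi_{m-1}$ be fixed. Write $a_{m-1}=e^{i\theta}|a_{m-1}|$ and $\xi_m=-e^{i\theta}S_{m-1}^{1/2}\,t$. Then

$$\gamma_m=\frac{|\sqrt{\gamma_{m-1}}+c_mt|^2}{1+|t|^2},\qquad t\in\mathbb C.$$

If $\gamma_{m-1}$ and $c_m$ are both positive or both zero, the range of this function is $[0,\gamma_{m-1}+c_m^2]$. This corresponds to $g_m\le f_m\le f_{m-1}$, which is (a). In the other two cases, exactly one endpoint is missing:

- if $\gamma_{m-1}=0<c_m$, the upper endpoint is missing, which excludes $f_{m-1}=g_{m-1}=f_m>g_m$;
- if $c_m=0<\gamma_{m-1}$, the lower endpoint is missing, which excludes $f_{m-1}>g_{m-1}=g_m=f_m$.

Under (a), $f_{m-1}$ is the largest and $g_m$ is the smallest of the four numbers, and $g_{m-1}>0$. Hence, these two patterns are precisely those forbidden by (c). Choosing $\xi_1,\dots,\xi_n$ in turn completes the proof. ∎

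The monotonicity in $k$ in (a) is the result of [22, Thms. 5.1 and 5.4]. Theorem 6.1 shows that (b) and (c) are the only further restrictions.

**Remark 6.2** *Let $f_0>f_1>\dots>f_{N-1}>0$. The array with $\rho_{k,m}=f_m$ for $k+m<N$, and zero otherwise, satisfies (a)–(c). So, for every nonzero spectrum, there is a system in which deflating the $k$ smallest eigenvalues changes no residual norm before step $N-k$, for all $k$ at once. No assumption on the eigenvalues alone can guarantee an earlier gain.*

## 7 Conclusions

We have strengthened the comparison theorem of Yeung, Tang and Vuik to a quantitative statement about acceleration. When the deflated eigenvalues are separated from the others, the D-GMRES residual at step $m$ is at most $\|q(B)^{-1}\|$ times the GMRES residual at step $m+d$, up to a correction of this factor that decays with the residual. For small eigenvalues below a singular-value gap, the bound is fully explicit, and its shift, leading constant and exponent are optimal. The main tool is an inequality of Bernstein–Szegő type that holds for the GMRES polynomials of every nonsingular matrix. In addition, we have characterized all deflation tables, and found that they do not depend on the spectrum.

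Nearly invariant subspaces and restarted D-GMRES are not covered. For the former, the relation $Q_2^HA=BQ_2^H$ fails, and for the latter, the orthogonality (3) is lost. Extending the bounds to these variants remains open.
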